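# SPECTRAL RANKING REGRESSION VIA PRODUCT FLOWS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Yıldız et al. [2022]: every stationary point of a penalized Plackett-Luce objective is in balance under an explicit continuous-time Markov Chain. The rates of this chain have two parts, one from the data and one from the penalty, which were originally derived by two different calculations. We show that they are instances of one formula. Take the gradient of any one term of the objective with respect to the log-scores, and form the normalized outer product of its positive and negative parts. The result is exactly the probability flow that this term contributes to the chain. The theorem then follows by reading off the row and column sums of a rank-one matrix. The proof keeps the original rates, allows arbitrary penalties and query sizes, and also gives the exact converse.

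CCS Concepts: • **Computing methodologies → Ranking**; **Spectral methods**.

Additional Key Words and Phrases: Plackett-Luce, Markov Chain, balance equations, flows, ADMM

## 1 INTRODUCTION

In the Plackett-Luce model [Plackett 1975], each sample has a score, and a labeler picks from a set of alternatives with probabilities proportional to their scores. Maystre and Grossglauser [2015] recognized the likelihood equations of this model as the balance equations of a Markov Chain (MC). This allows scores to be estimated through repeated eigenvector computations.

Yıldız et al. [2022], henceforth SRR, carried this approach over to scores regressed from features. Their use of the Alternating Directions Method of Multipliers (ADMM) adds a penalty to the objective, and the penalty destroys the balance. Their main result [SRR, Theorem 3.2] is that an explicit correction to the rates restores it. The proof first rearranges the gradient into the balance equations of the unpenalized chain plus a remainder. It then distributes the remainder over new transitions, with coefficients that must be solved for.

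Our starting point is that *the penalty behaves like one more observation*. The rule that turns an observation into transitions from losers to the winner also turns the penalty into the correction, including its factor of 2 and its denominator.

Our contributions are as follows.

- We prove [SRR, Theorem 3.2], together with the lemma on which it rests, from a single identity about outer products (cf. Lemma 3.1 and Theorem 3.2). No earlier result on the Plackett-Luce model is used.
- The same argument gives the converse: positive scores that are in balance are stationary exactly when one further scalar equation holds. An example shows that this equation is needed.

Sec. 2 covers earlier work and background. Sec. 3 states the result and compares the two proofs, and Sec. 4 concludes. Appendices A and B contain the entire proof.

## 2 RELATED WORK AND TECHNICAL PRELIMINARY

### 2.1 Related Work

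**Plackett-Luce Inference via Spectral Methods.** Negahban et al. [2012] estimate scores from pairwise comparisons through a random walk that moves from losers to winners. Maystre and Grossglauser [2015] obtain the maximum likelihood estimate from such a walk, and the rates (5) below are theirs. Qu et al. [2023] express the likelihood equations as constraints on the row and column sums of an observation-by-sample matrix, linking them to Sinkhorn's algorithm.

**Spectral Ranking Regression.** The corrected rates (6), and the theorem that we re-prove, are due to Yıldız et al. They appear for shallow models in [Yıldız et al. 2020] and for deep models in [Yıldız et al. 2021]. SRR unifies the two and gives full proofs, so we use it as our point of comparison. From its proof we retain the observation that summing the stationarity equations yields $\boldsymbol\pi^\top\boldsymbol\sigma=0$ [SRR, Eq. (69)]. Shi and Ioannidis [2025] extend the theorem, with the same correction, to weighted Cox models. We know of no earlier simplification of the SRR argument, although we have not examined the appendix in which the weighted version is proved.

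**Product Couplings.** The normalized product of the positive and negative parts of a zero-sum vector is classical. It is the off-diagonal part of the standard optimal coupling for total variation distance [Levin and Peres 2017, Proposition 4.7], and Lemma 3.1 is the usual computation of its marginals. What we add is the identification of both (5) and (6) with this construction.

### 2.2 Technical Preliminary

*2.2.1 The Plackett-Luce Model.* Samples are indexed by $[n]=\{1,\dots,n\}$. Observation $\ell\in[m]$ consists of a query $A_\ell\subseteq[n]$ and a choice $c_\ell\in A_\ell$. For scores $\boldsymbol\pi\in\mathbb R^n_+$, the negative log-likelihood is

$$\mathcal L(\boldsymbol\pi)=\sum_{\ell=1}^m\big(\log S_\ell-\log\pi_{c_\ell}\big),\qquad\text{where } S_\ell=\sum_{t\in A_\ell}\pi_t. \tag{1}$$

Rankings are included, since a ranking of $K$ samples has the likelihood of $K-1$ successive choices. We write $W_i=\{\ell: c_\ell=i\}$ for the observations that $i$ wins, and $L_i=\{\ell: i\in A_\ell\setminus\{c_\ell\}\}$ for those it loses.

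*2.2.2 Flows and Balance Equations.* A *flow* is a non-negative $n\times n$ matrix $\boldsymbol\Phi$, whose entry $\Phi_{ji}$ is the amount sent from $j$ to $i$. Its *divergence*, outflow minus inflow, is the vector of row sums minus column sums:

$$\operatorname{div}\boldsymbol\Phi=\boldsymbol\Phi\mathbf 1-\boldsymbol\Phi^\top\mathbf 1 .$$

This is linear in $\boldsymbol\Phi$. A continuous-time MC with rate $q_{ji}\ge0$ from $j$ to $i$ has the *balance equations*

$$\sum_{j\ne i}\pi_jq_{ji}=\sum_{j\ne i}\pi_iq_{ij},\qquad i\in[n]. \tag{2}$$

They say that the flow $\Phi_{ji}=\pi_jq_{ji}$ has zero divergence. Their non-negative solutions of total mass one are the stationary distributions of the chain.

## 3 SPECTRAL RANKING REGRESSION VIA PRODUCT FLOWS

### 3.1 Problem Formulation

Fix a regression output $\tilde{\boldsymbol\pi}\in\mathbb R^n_+$, a dual variable $\boldsymbol y\in\mathbb R^n$, a parameter $\rho\ge0$, and a differentiable proximal penalty $D_p$. The score update of ADMM has the objective

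$$L_\rho(\boldsymbol\pi)=\mathcal L(\boldsymbol\pi)+\boldsymbol y^\top(\boldsymbol\pi-\tilde{\boldsymbol\pi})+\rho D_p(\boldsymbol\pi\|\tilde{\boldsymbol\pi}). \tag{3}$$

We refer to the last two terms together as the penalty. Its gradient $\boldsymbol\sigma$ has coordinates

$$\sigma_i=y_i+\rho\,\frac{\partial D_p(\boldsymbol\pi\|\tilde{\boldsymbol\pi})}{\partial\pi_i}. \tag{4}$$

Let $[n]_+=\{i:\sigma_i\ge0\}$ and $[n]_-=\{i:\sigma_i<0\}$. Suppressing their dependence on $\boldsymbol\pi$, the unpenalized rates are

$$\lambda_{ji}=\sum_{\ell\in W_i\cap L_j}\frac1{S_\ell}, \tag{5}$$

and the corrected rates [SRR, Eq. (27)] are

$$\mu_{ji}=\begin{cases}\lambda_{ji}+\dfrac{2\pi_i\sigma_i\sigma_j}{\sum_{t\in[n]_-}\pi_t\sigma_t-\sum_{t\in[n]_+}\pi_t\sigma_t}, & \text{if } j\in[n]_+\text{ and } i\in[n]_-,\\[2ex] \lambda_{ji}, & \text{otherwise.}\end{cases} \tag{6}$$

If the denominator vanishes then so does the numerator, and we read the fraction as $0$. The task is to show that a stationary point of (3) satisfies the balance equations for the rates (6).

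### 3.2 Key Technical Result: One Flow per Term

For $\boldsymbol v\in\mathbb R^n$, let $v_i^\pm=\max(\pm v_i,0)$, so that $\boldsymbol v=\boldsymbol v^+-\boldsymbol v^-$. The *product flow* of $\boldsymbol v$ is

$$F_{ji}(\boldsymbol v)=\frac{2\,v_j^+\,v_i^-}{\|\boldsymbol v\|_1},\qquad\text{with }\boldsymbol F(\mathbf 0)=\mathbf 0. \tag{7}$$

We need one fact about it, proved in Appendix A.

**Lemma 3.1.** *If $\mathbf 1^\top\boldsymbol v=0$, then $\boldsymbol F(\boldsymbol v)$ has row sums $\boldsymbol v^+$ and column sums $\boldsymbol v^-$. Hence $\operatorname{div}\boldsymbol F(\boldsymbol v)=\boldsymbol v$.*

Applying the lemma to each term of the objective gives the main theorem.

**Theorem 3.2.** *Let $\boldsymbol\pi\in\mathbb R^n_+$ be any point at which $\boldsymbol\sigma$ is defined and every $S_\ell$ is positive. The rates (6) are non-negative, and so define a continuous-time MC. Moreover, the following are equivalent:*

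*(a) The scores satisfy*

$$\sum_{j\ne i}\pi_j\lambda_{ji}-\sum_{j\ne i}\pi_i\lambda_{ij}=\pi_i\sigma_i,\qquad i\in[n]. \tag{8}$$

*(b) The scores satisfy the balance equations of the MC with rates (6), and $\boldsymbol\pi^\top\boldsymbol\sigma=0$.*

*Both hold whenever $\nabla L_\rho(\boldsymbol\pi)=\mathbf 0$. If all scores are positive, each is equivalent to $\nabla L_\rho(\boldsymbol\pi)=\mathbf 0$.*

Appendix B gives the proof. In particular, a stationary point of (3), rescaled to total mass one, is a stationary distribution of the chain whose rates are evaluated at that point.

Eq. (8) is Eq. (26) of SRR. Thus the passage from (a) to (b) is [SRR, Theorem 3.2], and the link between (a) and stationarity is [SRR, Lemma 3.1]. In passing from (a) to (b), the equation $\boldsymbol\pi^\top\boldsymbol\sigma=0$ is a conclusion, so no hypothesis has been added.

### 3.3 Comparison to the Original Proof

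The original proof [SRR, Appendices C and D, Eqs. (62)–(75)] has two stages.

1. For the data, it splits each partial derivative over wins and losses, rescales, and reindexes two double sums to arrive at (8).
2. For the penalty, it rewrites (8) separately on $[n]_+$ and $[n]_-$. It introduces unknown coefficients to spread the terms $\pi_i\sigma_i$ over incoming transitions, solves for them, and checks that they sum to one. It then symmetrizes their denominator and substitutes them back.

Lemma 3.1 replaces both stages. There are no unknowns to determine, and the balance equations of all states are handled at once. The shape of (6) is also explained: the factor 2 and the denominator are the normalization by $\|\boldsymbol v\|_1/2$ in (7). Finally, the original derivation divides by $\pi_j$ and by $\sum_{t\in[n]_-}\pi_t\sigma_t$, whereas the present one applies unchanged when some scores vanish or $\boldsymbol\sigma=\mathbf 0$.

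### 3.4 Sharpness of the Converse

The converse in Theorem 3.2 has two conditions, and neither can be dropped. The examples below play no part in the proof. Both use $n=2$, the penalty $D_p=\frac12\|\boldsymbol\pi-\tilde{\boldsymbol\pi}\|_2^2$, and the point $\boldsymbol\pi=\tilde{\boldsymbol\pi}$, so that $\boldsymbol\sigma=\boldsymbol y$.

**The Scalar Equation.** Take five observations of the query $\{1,2\}$, of which sample 1 wins four. Let $\boldsymbol\pi=(\frac12,\frac12)$ and $\boldsymbol y=(6,-2)$. Then $\mu_{21}=\lambda_{21}=4$ and $\mu_{12}=1+3=4$, so the balance equations hold. However, $\boldsymbol\pi^\top\boldsymbol\sigma=2$ and $\nabla L_\rho(\boldsymbol\pi)=(3,1)$. Balance alone therefore implies neither (8) nor stationarity, even relative to the simplex.

**Positivity.** Take one observation of the query $\{1,2\}$, won by sample 1. Let $\boldsymbol\pi=(1,0)$ and $\boldsymbol y=\mathbf 0$. Every term of (8) vanishes, yet $\partial L_\rho/\partial\pi_2=1$.

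## 4 CONCLUSION

The probability flow of the spectral ranking regression chain is a sum of product flows, one for each observation and one for the penalty. At a stationary point, the divergence of each is the gradient of the corresponding term with respect to the log-scores. These gradients cancel, so the chain is in balance.

We have not addressed the separate optimality and convergence guarantees for ADMM in [SRR, Section 3.7]. In view of Sec. 3.4, a natural next step is to study spectral iterations that enforce $\boldsymbol\pi^\top\boldsymbol\sigma=0$ along with balance.

## REFERENCES

David A. Levin and Yuval Peres. 2017. *Markov Chains and Mixing Times* (2nd ed.). With contributions by Elizabeth L. Wilmer. American Mathematical Society.

Lucas Maystre and Matthias Grossglauser. 2015. Fast and Accurate Inference of Plackett-Luce Models. In *Advances in Neural Information Processing Systems*. 172–180.

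Sahand Negahban, Sewoong Oh, and Devavrat Shah. 2012. Iterative Ranking from Pair-wise Comparisons. In *Advances in Neural Information Processing Systems*. 2474–2482.

Robin L. Plackett. 1975. The Analysis of Permutations. *Applied Statistics* 24, 2 (1975), 193–202.

Zhaonan Qu, Alfred Galichon, Wenzhi Gao, and Johan Ugander. 2023. On Sinkhorn's Algorithm and Choice Modeling. arXiv:2310.00260.

Chengzhi Shi and Stratis Ioannidis. 2025. Spectral Survival Analysis. arXiv:2505.22641.

İlkay Yıldız, Jennifer Dy, Deniz Erdoğmuş, Jayashree Kalpathy-Cramer, Susan Ostmo, J. Peter Campbell, Michael F. Chiang, and Stratis Ioannidis. 2020. Fast and Accurate Ranking Regression. In *International Conference on Artificial Intelligence and Statistics*. PMLR 108, 77–88.

İlkay Yıldız, Jennifer Dy, Deniz Erdoğmuş, Susan Ostmo, J. Peter Campbell, Michael F. Chiang, and Stratis Ioannidis. 2021. Deep Spectral Ranking. In *International Conference on Artificial Intelligence and Statistics*. PMLR 130, 361–369.

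[SRR] İlkay Yıldız, Jennifer Dy, Deniz Erdoğmuş, Susan Ostmo, J. Peter Campbell, Michael F. Chiang, and Stratis Ioannidis. 2022. Spectral Ranking Regression. ACM. https://doi.org/10.1145/3530693

## APPENDICES

## A PROOF OF LEMMA 3.1

The vectors $\boldsymbol v^+$ and $\boldsymbol v^-$ have equal sums, so each sums to $\|\boldsymbol v\|_1/2$. Summing (7) over $i$ therefore gives $v_j^+$, and summing it over $j$ gives $v_i^-$. ∎

## B PROOF OF THEOREM 3.2

Define one vector for the penalty and one for each observation:

$$g^0_i=\pi_i\sigma_i,\qquad g^\ell_i=\frac{\pi_i}{S_\ell}\mathbb 1_{i\in A_\ell}-\mathbb 1_{i=c_\ell}\quad(\ell\in[m]),\qquad \boldsymbol g=\sum_{\ell=0}^m\boldsymbol g^\ell .$$

For $\ell\ge1$, the vector $\boldsymbol g^\ell$ sums to zero and can be negative only at $c_\ell$. So $\boldsymbol F(\boldsymbol g^\ell)$ vanishes outside column $c_\ell$, and by Lemma 3.1 that column is $(\boldsymbol g^\ell)^+$. In other words, each loser $j$ sends $\pi_j/S_\ell$ to the winner. For $\ell=0$, note that the denominator in (6) is $-\|\boldsymbol g^0\|_1$. Hence $\mu_{ji}\ge\lambda_{ji}\ge0$, and definitions (5) and (6), multiplied by $\pi_j$, read

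$$\pi_j\lambda_{ji}=\sum_{\ell=1}^mF_{ji}(\boldsymbol g^\ell),\qquad \pi_j\mu_{ji}=\sum_{\ell=0}^mF_{ji}(\boldsymbol g^\ell). \tag{9}$$

By Lemma 3.1, the first flow in (9) has divergence $\boldsymbol g-\boldsymbol g^0$. Condition (a) says that this divergence is $-\boldsymbol g^0$, that is, $\boldsymbol g=\mathbf 0$. This forces $\boldsymbol\pi^\top\boldsymbol\sigma=\mathbf 1^\top\boldsymbol g^0=\mathbf 1^\top\boldsymbol g=0$. Whenever $\boldsymbol\pi^\top\boldsymbol\sigma=0$, the lemma applies to $\boldsymbol g^0$ as well, so the second flow has divergence $\boldsymbol g$. Thus (a) and (b) are each equivalent to $\boldsymbol g=\mathbf 0$.

Finally, differentiating (3) term by term gives $\pi_i\,\partial L_\rho/\partial\pi_i=g_i$. So $\nabla L_\rho(\boldsymbol\pi)=\mathbf 0$ implies $\boldsymbol g=\mathbf 0$, and the converse holds when all scores are positive. ∎
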